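# The Exact Regret Exponent of Empirical Welfare Maximization and Its Gap to Plug-in Policy Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Policy learning seeks a rule that assigns treatments from covariates so that welfare is high. Kato (2025) shows that regularized empirical welfare maximization (EWM) is a least squares fit $g$ of the conditional average treatment effect (CATE), followed by the affine map $g\mapsto(g+1)/2$. The plug-in approach takes the sign of the fit instead. This study asks what the affine map costs when the policy class and the regularization are chosen as well as possible. Under Hölder smoothness, a margin condition, and the strong density condition, we determine the best regret exponent of EWM. The lower bound allows randomized policies, arbitrary outcome-independent penalties, and arbitrary tie-breaking. It holds in sample for every policy class, and in the population under a polynomial bound on the VC dimension. A class of deterministic trees attains it up to logarithms. For smoothness above one, the result gives an explicit margin threshold beyond which EWM is polynomially slower than the plug-in approach. Taking the sign of a least squares fit removes this loss.

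## 1 Introduction

Choosing treatments from individual characteristics is a basic task in causal inference (Kitagawa and Tetenov, 2018; Athey and Wager, 2021). The *EWM* approach maximizes an estimate of welfare over a policy class. The *plug-in* approach treats the individuals whose estimated CATE is nonnegative. Kato (2025) connects the two by writing EWM, with a quadratic regularizer for randomized policies, as least squares over the functions $g=2\pi-1$. This raises a quantitative question. If we may choose any regression class and any regularization coefficient, but must deploy $(\widehat g+1)/2$, how small can the regret be?

Let the CATE have smoothness $\beta$ and margin exponent $\alpha$ in dimension $d$. Under the strong density condition, plug-in rules attain the regret exponent $\beta(1+\alpha)/(2\beta+d)$ (Audibert and Tsybakov, 2007). For $\beta>1$, the general guarantees that we know for direct optimization have the smaller exponent $\beta(1+\alpha)/((2+\alpha)\beta+d)$ and need no lower bound on the density (Audibert and Tsybakov, 2007; Binev et al., 2014). Other rates are available under assumptions on the decision boundary (Tsybakov, 2004; Scott and Nowak, 2006; Blaschzyk and Steinwart, 2018).

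The closest comparison of the two approaches is by Hu, Kallus, and Mao (2022). Their lower bound concerns a model in which only the policy class is correctly specified, so it does not limit a class tailored to a smooth CATE. Kim and Pollard (1990) obtain cube-root rates for fixed parametric classes, and Lecué (2007) proves that penalized risk minimization is suboptimal for aggregating a given dictionary. We keep the statistical model fixed and optimize over the class and the penalty.

**Contributions.** Our results are as follows:

1. **Exact exponent.** We prove upper and lower bounds for EWM that match up to logarithms, for all $\alpha,\beta>0$ with $\alpha\min\{\beta,1\}\le d$. The exponent depends on the integer $\lceil1/\alpha\rceil$. For $\alpha=1$ and $\beta=d=2$, it is $4/7$, compared with the earlier guarantee $1/2$ and the plug-in exponent $2/3$.
2. **Regularization.** Randomized policies and outcome-independent penalties cannot improve this exponent. Even for a one-parameter linear CATE, they cannot beat $n^{-2/3}$.
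3. **Threshold.** For $\alpha\beta\le d$, we find exactly when EWM attains the minimax exponent. The sign of a least squares fit always attains it.

## 2 Setup

We use the framework of Kitagawa and Tetenov (2018), with randomized policies as in Kato (2025).

**Observations.** The data are $n\ge3$ i.i.d. copies $(Y_i,D_i,X_i)$ of an outcome, a binary treatment, and covariates $X\in[0,1]^d$ with law $\mu$.

**Potential outcomes.** We have $Y=DY_1+(1-D)Y_0$, where $(Y_0,Y_1)\in[-1,1]^2$ is independent of $D$ given $X$. The propensity score $e(X)$ is known and lies in $(\epsilon,1-\epsilon)$ for a fixed $\epsilon\in(0,1/2)$.

**Policy and welfare.** A policy is a measurable map $\pi:[0,1]^d\to[0,1]$, with welfare $W(\pi)=E[Y_1\pi(X)+Y_0(1-\pi(X))]$. For a class $\Pi$, let $V(\Pi)$ be the supremum over $z$ of the VC dimension of $\{\{\pi>z\}:\pi\in\Pi\}$, or one if this is zero.

**Goal and regret.** Let $\tau(x)=E[Y_1-Y_0\mid X=x]$ and $\pi^*=\mathbf 1\{\tau\ge0\}$. With $P_n$ the empirical measure, the population regret and the in-sample regret are
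$$R(\pi)=W(\pi^*)-W(\pi)=\int|\tau||\pi-\pi^*|\,d\mu,\qquad R_n(\pi)=P_n\big[|\tau||\pi-\pi^*|\big].$$

### Notation and assumptions

Put $k=\lceil\beta\rceil-1$ and $\|\nabla^if(x)\|=\sup_{\|u\|=1}|\partial_u^if(x)|$. Let $B(x,u)$ denote a closed ball. The model $\mathcal P$ consists of the distributions satisfying the following conditions.

- **(S)** The function $\tau$ extends to $\mathbb R^d$ with $\|\nabla^i\tau\|\le L$ for $0\le i\le k$ and $\|\nabla^k\tau(x)-\nabla^k\tau(y)\|\le L\|x-y\|^{\beta-k}$.
- **(M)** For all $u>0$, $\mu(|\tau|\le u)\le Lu^\alpha$.
- **(D)** The law $\mu$ has a density in $[1/L,L]$ on a compact set $S$ and zero elsewhere. Moreover, $\mathrm{vol}(S\cap B(x,u))\ge u^d/L$ for $x\in S$ and $0<u\le1$.

The constant $L$ is fixed and sufficiently large. We assume $\alpha\min\{\beta,1\}\le d$. Otherwise the conditions force $|\tau|$ to be bounded away from zero on $S$, as (5) below shows. Positive constants $c,C$ may change between occurrences and do not depend on $n$, the distribution, or the policy class.

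Write $\kappa=(\log n)/n$. We use the relative VC inequality (Boucheron, Bousquet, and Lugosi, 2005, Section 5.1), under the usual measurability conventions. For a class of events of VC dimension at most $V$, where $V\ge1$, with probability at least $1-1/n$ every event $A$ in the class satisfies
$$|P_n(A)-P(A)|\le C\big(\sqrt{V\kappa P(A)}+V\kappa\big).\tag{1}$$

## 3 Recap of the two approaches

### 3.1 EWM policy

Define the inverse-probability-weighted pseudo-outcome
$$\Gamma=\frac{YD}{e(X)}-\frac{Y(1-D)}{1-e(X)},\qquad E[\Gamma\mid X]=\tau(X).$$
Up to a term free of $\pi$, the estimated welfare is $\widehat W(\pi)=P_n[\Gamma\pi]$. A *penalized EWM policy* is any measurable selection
$$\widehat\pi\in\operatorname*{arg\,max}_{\pi\in\Pi}\big\{\widehat W(\pi)-\mathrm{pen}(\pi)\big\}.\tag{2}$$
The class $\Pi$ and the real-valued penalty may depend on $n$ and $(X_i,D_i)_{i\le n}$, but not on the outcomes. Tie-breaking may use all the data.

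For a class $\mathcal G$ of $[-1,1]$-valued functions and $\lambda>0$, let
$$\widehat g(\lambda)\in\operatorname*{arg\,min}_{g\in\mathcal G}P_n\big[(\Gamma/\sqrt\lambda-\sqrt\lambda\,g)^2\big].\tag{3}$$
Kato (2025) shows that $(\widehat g(\lambda)+1)/2$ solves (2) with $\Pi=(\mathcal G+1)/2$ and $\mathrm{pen}(\pi)=\frac\lambda4P_n[(2\pi-1)^2]$.

### 3.2 Plug-in policy

A plug-in policy has the form $\mathbf 1\{\widehat\tau\ge0\}$. Under (S), (M), and (D), a local polynomial estimator has expected regret $O(n^{-r_{\rm PI}})$, where
$$r_{\rm PI}=\frac{\beta(1+\alpha)}{2\beta+d}.$$
This is Theorem 3.3 of Audibert and Tsybakov (2007), applied to Bernoulli labels drawn with probabilities $(1+\epsilon\Gamma_i)/2$.

## 4 The regret exponent of EWM

Define
$$s=\min\{\beta,\lceil1/\alpha\rceil\},\qquad J=\lceil s\rceil-1,\qquad r(a,j)=\frac{\beta(1+a)}{2\beta+d+a(\beta-j)}.$$
Call the pair $(\alpha,s)$ *admissible* if $\alpha s\le d$, and call $(1/J,J)$ admissible if $J\ge1$. At least one is admissible, because $J=0$ implies $s=\min\{\beta,1\}$. We show that the exponent of EWM is
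$$\boxed{\,r=\min\{r(a,j):(a,j)\text{ is admissible}\}.\,}$$
Informally, $r(a,j)$ belongs to a CATE that vanishes to order $j$ and has margin exponent $a$. Note that $0<r<1$, $J<s\le J+1$, and $J<1/\alpha$.

### 4.1 Upper bound with $0$–$1$ policies

A *tree policy* is a policy that, on each cube of a finite dyadic partition $T$ of $[0,1]^d$, equals $\mathbf 1\{f\ge0\}$ for some polynomial $f$ of degree at most $k$. Such trees appear in Scott and Nowak (2006) and Binev et al. (2014), and the former also use penalties that add over leaves.

For a dyadic cube $Q$ of side $h_Q$, set $t_Q=h_Q^\beta$ and $p_Q=\kappa/t_Q$. For sufficiently large constants $K$ and $C_1$, define
$$\mathrm{pen}(\pi)=K\min_T\sum_{Q\in T}p_Q,\qquad\Lambda=C_1n^{-r}\log^3n,$$
where the minimum is over the partitions representing $\pi$. Let $\Pi_n$ be the class of tree policies with $\mathrm{pen}(\pi)\le K\Lambda$.

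**Theorem 4.1.** *We have $V(\Pi_n)=o(n^{1-r})$, and every unpenalized EWM policy over $\Pi_n$ satisfies*
$$\sup_{P\in\mathcal P}E\big[R(\widehat\pi)+R_n(\widehat\pi)\big]\le Cn^{-r}\log^3n.$$
*The same bound holds for (2) over all tree policies with the penalty above, which does not use $\alpha$.*

We first prove two lemmas. The first is a sublevel-set estimate in the spirit of Yomdin (1984).

**Lemma 4.2.** *For each integer $q\ge1$ there are $\varepsilon_0,C>0$, depending only on $q$ and $d$, with the following property. Suppose that $f\in C^q(B(0,3))$, $\|\nabla^qf(0)\|=1$, and $\|\nabla^qf-\nabla^qf(0)\|\le\varepsilon_0$. Then, for $0<\zeta\le1$, the $\zeta$-neighborhood of $\{z\in B(0,1):|f(z)|\le\zeta^q\}$ has volume at most $C\zeta$.*

*Proof.* First let $\phi$ be a function on a compact interval with $1/2\le|\phi^{(q)}|\le2$. Let $\mathcal Z$ consist of the endpoints and the zeros of $\phi,\dots,\phi^{(q-1)}$. Rolle's theorem gives $|\mathcal Z|\le C$. If $\delta=\mathrm{dist}(y,\mathcal Z)>0$, we claim that
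$$|\phi(y)|\ge c\,\delta^i|\phi^{(i)}(y)|,\qquad1\le i\le q.\tag{4}$$

Let $I_i$ be the open interval of radius $2^{i-q}\delta$ about $y$. Suppose that $m\le|\phi^{(i)}|\le C'm$ on $I_i$ for some $m>0$, as holds for $i=q$. Then $\phi^{(i-1)}$ is monotone and has no zero on $I_i$. On $I_{i-1}$, its absolute value is therefore at least $2^{i-1-q}\delta m$, and its oscillation is at most $2^{i-q}\delta C'm$. The hypothesis thus passes to $i-1$ with ratio $1+2C'$, and $|\phi^{(i-1)}(y)|\ge c\delta|\phi^{(i)}(y)|$. This proves (4).

Now choose a unit vector $u_0$ with $|\partial^q_{u_0}f(0)|=1$, and let $\mathcal U=u_0+\eta\{0,\dots,q\}^d$. For small constants $\eta$ and $\varepsilon_0$, both $\|u\|$ and $|\partial_u^qf|$ lie in $[1/2,2]$ for every $u\in\mathcal U$. Polynomial interpolation in $u$ gives $\|\nabla^if(y)\|\le C\max_{u\in\mathcal U}|\partial_u^if(y)|$ for $i\le q$.

Fix $C_2\ge1$. Call $y\in B(0,2)$ *bad* if, for some $u\in\mathcal U$, the origin is within $C_2\zeta$ of the set $\mathcal Z$ of the function $z\mapsto f(y+zu)$. By Fubini's theorem, the bad points have volume at most $CC_2\zeta$.

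At any other $y\in B(0,2)$, (4) bounds $\zeta^q$ and every $\zeta^i\|\nabla^if(y)\|$, $1\le i\le q$, by $C|f(y)|/C_2$. For large $C_2$, Taylor's formula then gives $|f|\ge|f(y)|/2>\zeta^q$ on $B(y,\zeta)$. Hence the neighborhood contains only bad points. ∎

Choose $K_1\ge1$ such that, on every dyadic cube $Q$, a Taylor polynomial of degree $k$ approximates $\tau$ within $K_1t_Q$. Put
$$b_Q=t_Q\,\mu\big(Q\cap\{|\tau|\le K_1t_Q\}\big),$$
and call $Q$ *heavy* if $b_Q>p_Q$. Every ancestor of a heavy cube is heavy, and a heavy cube has $t_Q^2>\kappa$.

**Lemma 4.3.** *Uniformly over $\mathcal P$, we have $\sum_{Q\text{ heavy}}p_Q\le C\kappa^r\log^2n$.*

*Proof.* The unit cube contributes at most $\kappa$, and only $O(\log n)$ other side lengths occur. Fix one of them, $h$, and let $t=h^\beta$ and $H=\{x\in S:|\tau(x)|\le K_1t\}$. For $H'\subset H$, let $N(H')$ count the dyadic cubes of side $h$ that meet $H'$, and put
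$$\Psi(H')=\min\{t\mu(H'),\ \kappa N(H')/t\}.$$
The heavy cubes of side $h$ contribute at most $\sum_{Q:h_Q=h}\min\{b_Q,p_Q\}$. This is at most the sum of $\Psi$ over any partition of $H$. It suffices to split $H$ into $O(\log n)$ pieces with $\Psi\le C\kappa^r$.

*Local scale.* Following an idea of Fefferman and Phong (1978), define
$$\sigma(x)=\max_{0\le i\le J}\|\nabla^i\tau(x)\|^{1/(s-i)}\le C.$$
By (S), $\nabla^J\tau$ is $(s-J)$-Hölder. If $\sigma(x)\le\ell$, $\|y-x\|\le\delta\ell$, and $\delta\le1$, Taylor's formula gives
$$\|\nabla^i\tau(y)-\nabla^i\tau(x)\|\le C\delta^{s-J}\ell^{s-i},\qquad0\le i\le J.$$
In particular, $|\tau|\le C\ell^s$ on $B(x,\ell)$. Fix a small constant $\delta$. For $0<\ell\le C$, a ball of radius $\delta\ell/2$ centered in $S$ has mass at least $c\ell^d$ by (D). Condition (M) therefore shows that
$$\text{a }\delta\ell\text{-separated subset of }\{x\in S:\sigma(x)\le\ell\}\text{ has at most }C\ell^{\alpha s-d}\text{ points.}\tag{5}$$

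*The flat piece.* Let $\ell_0=K_1^{1/s}h$ and $H_\flat=H\cap\{\sigma\le\ell_0\}$. By (M) and (5),
$$\mu(H_\flat)\le Ct^\alpha,\qquad N(H_\flat)\le Ch^{\alpha s-d}.$$
On $H$ we have $|\tau|^{1/s}\le\ell_0$. Thus $H=H_\flat$ if $J=0$.

*The other pieces.* For $\ell=2\ell_0,4\ell_0,\dots$, let $H_\ell=H\cap\{\ell/2<\sigma\le\ell\}$. Only $O(\log n)$ of these are nonempty. By (5), we can cover $H_\ell$ by $C\ell^{\alpha s-d}$ balls $B(x_0,\delta\ell)$ with $x_0\in H_\ell$. The maximum defining $\sigma(x_0)$ is attained at some $q\in\{1,\dots,J\}$, so $\|\nabla^q\tau(x_0)\|\ge c\ell^{s-q}$. For small $\delta$, Lemma 4.2 applies to
$$f(z)=\frac{\tau(x_0+\delta\ell z)}{(\delta\ell)^q\|\nabla^q\tau(x_0)\|}.$$

Points of $H$ satisfy $|f|\le Ct/\ell^s$, and $t/\ell^s\le(h/\ell)^q\le1$. Take $\zeta=C(t/\ell^s)^{1/J}$ to bound the mass. Take $\zeta=Ch/\ell$ to bound the total volume of the cubes meeting $H$ in this ball. If either value exceeds one, it is still bounded and the corresponding estimate is trivial. Summing over the balls gives
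$$\mu(H_\ell)\le C\ell^{\alpha s}(t/\ell^s)^{1/J},\qquad N(H_\ell)\le C\ell^{\alpha s-1}h^{1-d}.$$

*Combining the bounds.* Write $\ell\asymp h^\theta$ with $\theta\in[0,1]$. Since $\alpha s+(\beta-s)/J\ge\alpha\beta$,
$$t\mu(H_\ell)\le Ch^{\theta\beta(1+\alpha)+(1-\theta)\beta(1+1/J)},$$
$$\kappa N(H_\ell)/t\le C\kappa h^{-\theta(\beta+d-\alpha s)-(1-\theta)(\beta+d-1)}.$$
The flat piece obeys these bounds with $\theta=1$ and the terms in $1-\theta$ omitted.

Every admissible pair satisfies $(1-r)\beta(1+a)\ge r(\beta+d-aj)$. If $\alpha s\le d$, the inequality $\min\{x,y\}\le x^{1-r}y^r$ now gives $\Psi\le C\kappa^r$ for every piece.

If $\alpha s>d$, then (5) forces $\sigma\ge c$ on $S$. We may then take $\theta=0$, so only the pair $(1/J,J)$ is needed. The flat piece is empty unless $h\ge c$, in which case $\Psi(H_\flat)\le C\kappa$. ∎

*Proof of Theorem 4.1.* The maximal cubes that are not heavy form a finite partition $T^*$. Each is the unit cube or a child of a heavy cube. Lemma 4.3 therefore gives $\sum_{Q\in T^*}p_Q\le\Lambda$ for large $C_1$. Let $\pi^\circ$ threshold the Taylor polynomials on $T^*$. On $Q$, it errs only where $|\tau|\le K_1t_Q$. Hence
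$$R(\pi^\circ)\le K_1\sum_{Q\in T^*}b_Q\le K_1\Lambda,\qquad\mathrm{pen}(\pi^\circ)\le K\Lambda.$$

Put $G=\Gamma(1-2\pi^*)$. For a $0$–$1$ policy,
$$\widehat W(\pi)-\widehat W(\pi^*)=-R(\pi)+Z(\pi),\qquad Z(\pi)=(P_n-P)[G\mathbf 1\{\pi\ne\pi^*\}].$$
Let $Z_Q$ and $R_Q$ denote the contributions of $Q$. As $Q$, $z$, and a polynomial threshold $\pi$ vary, the events $\{X\in Q,\ \pi\ne\pi^*,\ \pm G>z\}$ have bounded VC dimension. Apply (1) and integrate over $0\le z\le1/\epsilon$. Since $\mu(Q\cap\{\pi\ne\pi^*\})\le(b_Q+R_Q)/t_Q$, with probability at least $1-1/n$ all such $Q$ and $\pi$ satisfy
$$|Z_Q|\le C\sqrt{p_Q(b_Q+R_Q)}+C\kappa\le\tfrac12R_Q+\tfrac12b_Q+Cp_Q.$$

For a tree policy with minimizing partition $T$, sum this bound over the common refinement of $T$ and $T^*$. Its cubes belong to $T\cup T^*$, and none is heavy. For large $K$, not depending on $\alpha$, we obtain
$$|Z(\pi)|\le\tfrac12R(\pi)+\tfrac12\mathrm{pen}(\pi)+C\Lambda.\tag{6}$$

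Both policies in the theorem satisfy $\widehat W(\widehat\pi)-\mathrm{pen}(\widehat\pi)\ge\widehat W(\pi^\circ)-K\Lambda$. Applying (6) to $\widehat\pi$ and $\pi^\circ$ gives $R(\widehat\pi)+\mathrm{pen}(\widehat\pi)\le C\Lambda$. Replacing $G$ by $|\tau|$ proves (6) with $R_n-R$ in place of $Z$, so $R_n(\widehat\pi)\le C\Lambda$ as well. The exceptional events add $O(1/n)$ to the expectations.

Finally, a partition with $N$ cubes has $\sum h_Q^{-\beta}\ge N^{1+\beta/d}$ by Jensen's inequality. Policies in $\Pi_n$ thus need at most $N=(\Lambda/\kappa)^{d/(d+\beta)}$ cubes. There are at most $C^N$ such partitions, so $\Pi_n$ induces at most $(m+1)^{CN}$ labelings of $m$ points. Hence $V(\Pi_n)\le CN\log(N+1)=o(n^{1-r})$. ∎

### 4.2 Lower bound for $[0,1]$-policies

We next allow randomized policies and every penalty in (2). Put $\bar\alpha=\max\{\alpha,1\}$.

**Theorem 4.4.** *For all sufficiently large $n$, every penalized EWM policy satisfies*
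$$\sup_{P\in\mathcal P}E[R_n(\widehat\pi)]\ge cn^{-r}.$$
*Moreover, fix $\nu<1-r\bar\alpha/(1+\bar\alpha)$. For all sufficiently large $n$, every such policy taking values in a nonrandom class with $V(\Pi)\le n^\nu$ satisfies*
$$\sup_{P\in\mathcal P}E[R(\widehat\pi)]\ge cn^{-r}.$$

The value $\nu=1-r$ is always allowed, so Theorems 4.1 and 4.4 match for both regrets. Some capacity condition is necessary for the population statement. Over all measurable policies, a maximizer can follow the sign of $\Gamma_i$ at the sample points and any other learning rule elsewhere.

The proof uses only the monotonicity of a maximizer in its linear coefficients, a standard revealed-preference property (see Rochet, 1987). We show that this property prevents EWM from using distant observations to resolve a close decision. We then apply the hypercube method of Assouad (1983).

**Lemma 4.5.** *Let $\Phi:\{\pm1\}^n\to[0,1]^n$ satisfy $\langle u-u',\Phi(u)-\Phi(u')\rangle\ge0$ for all $u,u'$. For $b=0,1$, let $U$ have independent coordinates in $\{\pm1\}$ with means $\theta_i^b\in[-1/2,1/2]$ under $P_b$. Suppose that $0\le\theta_i^1-\theta_i^0\le t\mathbf 1\{i\in\mathcal B\}$ for an index set $\mathcal B$. Define*
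$$\mathcal A=\{i:\theta_i^0<0\le\theta_i^1\},\qquad\Delta=\sum_{i\in\mathcal A}(\theta_i^1-\theta_i^0),$$
$$\mathrm{err}_b(u)=\sum_{i\in\mathcal B}\big|\Phi_i(u)-\mathbf 1\{\theta_i^b\ge0\}\big|.$$
*If $|\mathcal A|t^2\le1/64$ and $\Delta\ge32$, then $E_0[\mathrm{err}_0(U)]+E_1[\mathrm{err}_1(U)]\ge\Delta/(512t)$.*

There is no condition on $|\mathcal B|$, so $P_0$ and $P_1$ may be easy to distinguish.

*Proof.* Exchange the means on $\mathcal A$. That is, let $\bar\theta^b=\theta^{1-b}$ on $\mathcal A$ and $\bar\theta^b=\theta^b$ elsewhere. With independent $\xi_i$ uniform on $[-1,1]$, set $U_i^b=\mathrm{sign}(\bar\theta_i^b-\xi_i)$.

Let $I=\{i:U_i^0\ne U_i^1\}\subset\mathcal B$. Then $P(i\in I)=(\theta_i^1-\theta_i^0)/2$. The coordinates are independent, and each value of $U_i^b$ has probability at least $1/4$. Thus $P(i\in I\mid U^b)\le2t$.

Write $\pi_i^b=\mathbf 1\{\theta_i^b\ge0\}$ and $\Sigma_b=\sum_{i\in I}|\Phi_i(U^b)-\pi_i^b|$. It follows that
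$$E[\Sigma_b\mid U^b]\le2t\,\mathrm{err}_b(U^b).\tag{7}$$
The vector $\pi^1-\pi^0$ is the indicator of $\mathcal A$, and $U^1\le U^0$ on $\mathcal A$. Therefore
$$0\le\langle U^1-U^0,\Phi(U^1)-\Phi(U^0)\rangle\le-2|I\cap\mathcal A|+2\Sigma_0+2\Sigma_1.$$

The variable $|I\cap\mathcal A|$ has mean $\Delta/2$ and variance at most $\Delta/2$. By Chebyshev's inequality, it is at least $\Delta/4$ with probability at least $3/4$. On that event, some $\Sigma_b$ is at least $\Delta/8$.

Let $z=\Delta/(128t)$. By (7) and Markov's inequality, $P(\Sigma_b\ge\Delta/8,\ \mathrm{err}_b(U^b)\le z)\le1/8$. Hence
$$\sum_{b=0}^1P(\mathrm{err}_b(U^b)>z)\ge1/2.$$

The law of $U^b$ differs from $P_b$ only on $\mathcal A$. Their Kullback–Leibler divergence is at most $\frac43|\mathcal A|t^2$, so their total variation distance is at most $1/8$ by Pinsker's inequality. Thus $\sum_bP_b(\mathrm{err}_b(U)>z)\ge1/4$, which proves the claim. ∎

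Our hard instances have binary outcomes. Given $\mu$ and $|\tau|\le1$, take $e=1/2$, $Y_1=U$, and $Y_0=-U$, where $U\in\{\pm1\}$ has conditional mean $\tau(X)/2$. Then $\Gamma=2U$.

**Lemma 4.6.** *Fix $a>0$. For each $n$, consider instances with a common law $\mu$ and*
$$\tau_\omega=\tau_0+t\sum_{m=1}^M\omega_m\psi_m\in[-1,1],\qquad\omega\in\{0,1\}^M,$$
*where $t\to0$ and the functions $\psi_m$ take values in $[0,1]$ and have disjoint supports. Let $A_m=\{\tau_0<0\le\tau_0+t\psi_m\}$. Suppose that, uniformly in $n$, $m$, $\omega$, and $u>0$,*
$$\mu(A_m)\asymp\int_{A_m}\psi_m\,d\mu\asymp v,\qquad Mv\asymp t^a,\qquad\mu(|\tau_\omega|\le u)\le Cu^a.$$
*Suppose also that $nvt^2=c_0$ for a sufficiently small constant $c_0>0$. Then, for large $n$, every penalized EWM policy has $\max_\omega E_\omega[R_n(\widehat\pi)]\ge ct^{1+a}$. The same holds for $R$ if the policy lies in a nonrandom class with $V(\Pi)\kappa=o(t^a)$.*

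*Proof.* Condition on all $(X_i,D_i)$, and let $\Phi(u)=(\widehat\pi(X_i))_{i\le n}$ when $(U_i)_{i\le n}=u$. Add the optimality inequalities in (2) for $u$ and $u'$. The penalties cancel, so $\Phi$ satisfies the hypothesis of Lemma 4.5.

Fix $m$ and the other coordinates of $\omega$. Let $\theta_i^b=\tau_\omega(X_i)/2$ with $\omega_m=b$, and let $\mathcal B=\{i:\psi_m(X_i)>0\}$. Since $nv\to\infty$, with probability at least $1/2$ over the covariates,
$$|\mathcal A|\le Cnv,\qquad\Delta\ge cnvt=cc_0/t.$$
For small $c_0$ and large $n$, Lemma 4.5 bounds the sum of the two expected errors below by $cnv$. Summing over $m$ and averaging over $\omega$, we find an $\omega$ with
$$E_\omega P_n|\widehat\pi-\pi^*|\ge cMv\ge ct^a.\tag{8}$$
For every $u>0$, we have $R_n(\widehat\pi)\ge u\{P_n|\widehat\pi-\pi^*|-P_n(|\tau_\omega|\le u)\}$. Taking $u$ to be a small multiple of $t$ proves the first claim.

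For the second claim, apply (1) to the sets $\{\mathbf 1\{\pi>z\}\ne\pi^*\}$, take expectations, and integrate over $z\in[0,1]$. This gives
$$E_\omega P_n|\widehat\pi-\pi^*|\le2E_\omega\int|\widehat\pi-\pi^*|\,d\mu+CV(\Pi)\kappa.$$
Thus (8) holds with $\mu$ in place of $P_n$, and we conclude in the same way. ∎

*Proof of Theorem 4.4.* Take an admissible pair with $r(a,j)=r$, and let $\gamma=aj$. Then $a\ge\alpha$ and $\gamma\le d$. Define $h$, $t$, and $v$ by
$$nh^{(2+a)\beta+d-\gamma}=c_0,\qquad t=h^\beta,\qquad v=h^{a\beta+d-\gamma}.$$
Then $nvt^2=c_0$ and $t^{1+a}\asymp n^{-r}$. Since $a\le\bar\alpha$, we also have $n^\nu\kappa=o(t^a)$.

It remains to construct instances in $\mathcal P$ that satisfy Lemma 4.6 with $M\asymp h^{\gamma-d}$. In both cases below, $\mu$ is uniform on a set $S$ of volume at least $2^{-d}$. The $\psi_m$ are translates of a fixed smooth bump rescaled by $h$. Thus (S) holds after multiplying $\tau_0$ by a fixed smooth cutoff equal to one on $[0,1]^d$. The constants in the constructions do not depend on $c_0$. For $z\in\mathbb R^{d-1}$, write
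$$\square(z,u)=(z+[0,u]^{d-1})\times[u,2u].$$

*Case 1: $j<\beta$.* Here $j$ is an integer and $1\le\gamma\le d$. Choose a compact set $F\subset[0,1/2]^{d-1}$ such that the $u$-covering number of $F\cap B(z,\rho)$ is of order $(\rho/u)^{d-\gamma}$ for $z\in F$ and $0<u\le\rho\le1$. Depending on $\gamma$, a point, a product of self-similar Cantor sets, or a cube will do.

Choose $M\asymp h^{\gamma-d}$ points $z_m\in F$ that are $10h$-separated. Put $w=t^{1/j}/3=o(h)$, and define
$$S_m=\bigcup_{z\in F\cap B(z_m,h)}\square(z,w),\qquad S=\bigcup_mS_m\ \cup\bigcup_{z\in F,\ 4w\le u\le1/2}\square(z,u).$$
Let $\tau_0(x)=x_d^j-t$. Let $\psi_m$ equal one within distance $2h$ of $(z_m,0)$ and vanish beyond distance $3h$. Then $A_m\cap S=S_m$, $\psi_m=1$ on $S_m$, and $\mu(S_m)\asymp(h/w)^{d-\gamma}w^d\asymp v$.

On $S$, either $x_d\in[w,2w]$ or $x_d\ge4w$. Since $t=(3w)^j$, both cases give $|\tau_\omega|\ge cx_d^j$. The set $S\cap\{x_d\le u\}$ lies within distance $Cu$ of $F\times\{0\}$, so its volume is at most $Cu^\gamma$. The margin bound follows with exponent $\gamma/j=a$, and this implies (M).

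To verify (D), let $x$ lie in one of the cubes $\square(z,u)$ defining $S$, and let $\rho\le1$. If $\rho\le16\sqrt d\,u$, this cube fills a fixed fraction of $B(x,\rho)$. Otherwise $B(x,\rho)$ contains $\square(z,\rho/(4\sqrt d))$, which lies in $S$.

*Case 2: $j=\beta$.* Put $\ell=h\lceil h^{\gamma/d-1}\rceil\asymp h^{\gamma/d}$. Tile $[0,\ell]^d$ by $M\asymp h^{\gamma-d}$ cubes of side $h$, and let $S_m$ be the concentric closed cubes of side $h/2$. Let $\psi_m$ equal one on $S_m$ and have support inside its tile. Set
$$S=\bigcup_mS_m\ \cup\bigcup_{4\ell\le u\le1/2}\square(0,u),\qquad\tau_0(x)=(x_d-\ell)_+^\beta-t/2.$$
Again $A_m\cap S=S_m$, and $\mu(S_m)\asymp h^d=v$.

We have $|\tau_\omega|=t/2$ on each $S_m$, and $\tau_\omega\ge\max\{t/2,cx_d^\beta\}$ on the rest of $S$. Thus $\mu(|\tau_\omega|\le u)$ vanishes for $u<t/2$. For $t/2\le u\le1$, it is at most $C(\ell^d+u^{d/\beta})\le Cu^a$.

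At a point of $S_m$, (D) follows from $S_m$ itself for radii up to $Ch$, from the periodic array for radii up to $C\ell$, and from the cubes $\square(0,u)$ for larger radii. At the other points, it follows as in Case 1. ∎

In Case 2, the two conditional laws differ only on $\mathcal A$, so their total variation distance is at most $1/8$. The usual Assouad argument then applies to every learning rule. This confirms for our model that $r_{\rm PI}$ is the minimax exponent when $\alpha\beta\le d$, as in Theorem 3.5 of Audibert and Tsybakov (2007). Case 1 is the obstruction specific to EWM.

When $\Gamma=2U$, EWM is empirical minimization of the $0$–$1$ loss. Theorems 4.1 and 4.4 therefore also hold for binary classification.

## 5 Implications for least squares policy learning

We first determine when the two approaches have the same exponent.

**Theorem 5.1.** *Let $\alpha\beta\le d$. If $\beta\le1$, then $r=r_{\rm PI}$. If $\beta>1$, then $r\le r_{\rm PI}$, with equality if and only if*
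$$\alpha\le\alpha_c:=\frac{\beta+d+k}{k(2\beta+d-1)+\beta},\qquad k=\lceil\beta\rceil-1.$$

*Proof.* If $\beta\le1$, the only admissible pair is $(\alpha,\beta)$. Let $\beta>1$, and note that $\alpha_c<1/k$ because $k<\beta$. If $\alpha\ge1/k$, then $s\le k<\beta$, so $r\le r(\alpha,s)<r_{\rm PI}$. If $\alpha<1/k$, then $s=\beta$ and $J=k$, so $r=\min\{r_{\rm PI},r(1/k,k)\}$. The inequality $r(1/k,k)\ge r_{\rm PI}$ rearranges to $\alpha\le\alpha_c$. ∎

For example, $\alpha_c=5/7$ when $\beta=d=2$. The gap also occurs with uniform covariates and a CATE that crosses zero at a positive slope.

**Theorem 5.2.** *Let $X$ be uniform on $[0,1]^d$. For large $n$, the worst-case expected in-sample regret of every penalized EWM policy is at least*

1. *$cn^{-2\beta/(3\beta+d-1)}$, over CATEs satisfying (S) with $\beta>1$ and $\partial\tau/\partial x_d\ge1/2$ on the cube;*
2. *$cn^{-2/3}$, over the CATEs $\tau(x)=x-\theta$ with $\theta\in[0,1]$ and $d=1$.*

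*Both bounds hold for the population regret if the class is nonrandom and $V(\Pi)\le n^\nu$ for a fixed $\nu<2/3$.*

*Proof.* Apply Lemma 4.6 with $a=1$ and $\tau_0=x_d-1/2$. For the first claim, take $t=h^\beta$ and $M\asymp h^{1-d}$ disjoint bumps of width $h$ centered on $\{x_d=1/2\}$. Then $v=th^{d-1}$, and $\partial\tau_\omega/\partial x_d\ge1/2$ for small $h$, which gives the margin bound. For the second claim, take $M=1$, $\psi_1=1$, and $v=t$. Solving $nvt^2=c_0$ gives the stated orders of $t^2$. In both cases $t\ge cn^{-1/3}$, so $n^\nu\kappa=o(t)$. ∎

The first rate is the one that Tsybakov (2004) obtains when only the decision boundary is assumed $\beta$-smooth. Smoothness of the CATE away from the boundary thus does not improve the exponent of EWM.

In the second model, (3) with $\mathcal G=\{x-\theta:\theta\in[0,1]\}$ and $\lambda=1$ estimates $\theta$ by a clipped sample mean. The sign of this fit has expected regret $E(\widehat\theta-\theta)^2/2=O(1/n)$. Hu, Kallus, and Mao (2022) exhibit this contrast numerically for the class of thresholds. Theorem 5.2 shows that it persists under other classes and every $\lambda$.

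Finally, a standard piecewise polynomial argument shows that the sign closes the gap over the whole model.

**Theorem 5.3.** *There are a constant $\lambda$ and a convex class $\mathcal G$, built from the covariates alone, such that $\widetilde\pi=\mathbf 1\{\widehat g(\lambda)\ge0\}$ satisfies*
$$\sup_{P\in\mathcal P}E\big[R(\widetilde\pi)+R_n(\widetilde\pi)\big]\le C\kappa^{r_{\rm PI}}.$$

*Proof.* It suffices to consider large $n$. Let $h=\kappa^{1/(2\beta+d)}$ and $\lambda=L+1$. Take a maximal $h$-separated subset of the $X_i$, and intersect each of its Voronoi cells with the ball of radius $2h$ about its center. Let $\mathcal G$ consist of the $[-1,1]$-valued functions that are polynomials of degree at most $k$ on each cell and zero elsewhere.

Let $x\in S$, and let $f$ be a polynomial of degree at most $k$ with $\sup_{B(x,2h)}|f|=1$. For $k\ge1$, the Remez inequality (Brudnyi and Ganzburg, 1973) bounds the volume of $B(x,2h)\cap\{|f|\le\eta\}$ by $C\eta^{1/k}h^d$. By (D), the set $B(x,h/3)\cap\{|f|>\eta\}$ thus has mass at least $ch^d$ for a small constant $\eta$. This is also true for $k=0$. Since $\kappa=o(h^d)$, (1) shows that, with probability $1-O(1/n)$, all such $x$ and $f$ satisfy
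$$P_n[f^2\mathbf 1_{B(x,h/3)}]\ge ch^d,\qquad P_n(B(x,2h))\le Ch^d.$$

On this event, every point of $S$ is within $h/3$ of a sample point, so the cells cover $S$. Each cell contains the ball of radius $h/3$ about its center. Its Gram matrix in the rescaled monomial basis therefore has eigenvalues of order $nh^d$.

By Taylor's formula, Hoeffding's inequality, and a union bound over the cells, the unconstrained cellwise least squares fit $\widehat\tau$ satisfies
$$|\widehat\tau-\tau|\le C\big(h^\beta+\sqrt{\kappa/h^d}\big)\le Ch^\beta$$
on all cells with probability $1-O(1/n)$. Then $\widehat\tau/\lambda\in\mathcal G$, so $\widehat g(\lambda)=\widehat\tau/\lambda$. Its sign errs on $S$ only where $|\tau|\le Ch^\beta$. Condition (M) bounds both expected regrets by $Ch^{\beta(1+\alpha)}$ plus the failure probability. Enlarging the constants in (1) and in Hoeffding's bound makes that probability $O(n^{-A})$ for any fixed $A$, and we take $A\ge r_{\rm PI}$. ∎

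## 6 Conclusion

EWM and plug-in policies can be trained with the same least squares objective, but their guarantees depend on how the fit becomes a policy. The affine map has best exponent $r$, while the sign attains $r_{\rm PI}$. When $\beta>1$ and $\alpha\beta\le d$, these differ exactly for $\alpha>\alpha_c$. The cause is monotonicity in the pseudo-outcomes, which no choice of class or outcome-independent penalty removes.

Our bounds leave a logarithmic factor open. The lower bound also covers doubly robust scores with the true nuisance functions, since these equal $2U$ in the hard instances. It does not cover classes, penalties, or nuisance functions fitted to the outcomes.

## References

Assouad, P. (1983). Deux remarques sur l'estimation. *C. R. Acad. Sci. Paris*, 296.

Athey, S., and Wager, S. (2021). Policy learning with observational data. *Econometrica*, 89.

Audibert, J.-Y., and Tsybakov, A. B. (2007). Fast learning rates for plug-in classifiers. *Annals of Statistics*, 35.

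Binev, P., Cohen, A., Dahmen, W., and DeVore, R. (2014). Classification algorithms using adaptive partitioning. *Annals of Statistics*, 42.

Blaschzyk, I., and Steinwart, I. (2018). Improved classification rates under refined margin conditions. *Electronic Journal of Statistics*, 12.

Boucheron, S., Bousquet, O., and Lugosi, G. (2005). Theory of classification: A survey of some recent advances. *ESAIM: Probability and Statistics*, 9.

Brudnyi, Yu. A., and Ganzburg, M. I. (1973). On an extremal problem for polynomials in $n$ variables. *Mathematics of the USSR-Izvestiya*, 7.

Fefferman, C., and Phong, D. H. (1978). On positivity of pseudo-differential operators. *Proceedings of the National Academy of Sciences*, 75.

Hu, Y., Kallus, N., and Mao, X. (2022). Fast rates for contextual linear optimization. *Management Science*, 68.

Kato, M. (2025). Bridging the gap between empirical welfare maximization and conditional average treatment effect estimation in policy learning. arXiv:2510.26723.

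Kim, J., and Pollard, D. (1990). Cube root asymptotics. *Annals of Statistics*, 18.

Kitagawa, T., and Tetenov, A. (2018). Who should be treated? Empirical welfare maximization methods for treatment choice. *Econometrica*, 86.

Lecué, G. (2007). Suboptimality of penalized empirical risk minimization in classification. *Conference on Learning Theory*.

Rochet, J.-C. (1987). A necessary and sufficient condition for rationalizability in a quasi-linear context. *Journal of Mathematical Economics*, 16.

Scott, C., and Nowak, R. (2006). Minimax-optimal classification with dyadic decision trees. *IEEE Transactions on Information Theory*, 52.

Tsybakov, A. B. (2004). Optimal aggregation of classifiers in statistical learning. *Annals of Statistics*, 32.

Yomdin, Y. (1984). The set of zeroes of an "almost polynomial" function. *Proceedings of the American Mathematical Society*, 90.
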